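# Sound Verification of Compiled Neural Networks: The Precision Cost of Rewriting Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier is practically sound if its claims hold for every floating-point execution of the deployed network. Recent verifiers achieve this by allowing a relative error Δ in every weight, but they assume that the deployment computes the neurons one by one. Compilers violate this assumption when they fuse linear layers, parallelize recurrences, or use fast matrix multiplication. We study what such rewriting costs, for convex certificates of linear blocks, in the standard rounding model without underflow or overflow.

*We show that a certificate issued for p bits survives arbitrary series and parallel layer fusion at 3p + O(log N) bits, where N is the size of the block, and that the factor 3 is optimal.* For fully connected chains of layers, we determine the corresponding factor exactly for every program built from additions, subtractions and multiplications. For cancellation-free programs on L layers of width at least two, a factor below 2 requires depth L, and a factor below 3 requires depth √L. Cancellation removes this barrier: every linear block has a program of depth O(m log² N) with factor at most 1 + 1/m. Finally, we give a polynomial-time bound for matrix chains that covers all bracketings and normwise stable fast multiplication, and is tight in its error model up to O(log N) bits.

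## 1 Introduction

Formal verification should give guarantees about the network that is actually executed. Szász et al. [2] showed that guarantees about the real-valued network need not survive deployment. In later work [1], they obtained practically sound verifiers by widening every weight with Higham's backward error bound Δ. This covers every expression tree of every inner product.

Their theorems make two assumptions. Each neuron must be computed numerically from the values of its inputs, and no other matrix algorithm may be used. However, deployment tools fold normalization layers into convolutions and merge low-rank adapters into weight matrices. They also evaluate linear recurrences by parallel scans and use fast bilinear algorithms. These transformations preserve the real-valued network, but some of the verified neurons no longer exist afterwards.

Here, we ask what a certificate is worth after compilation. We measure this by the *precision multiplier* of the compiled program: the factor by which the number of bits must grow for all convex certificates to remain valid. The extra bits can be essential. Section 5 gives a six-layer network that is provably safe for every numeric expression tree in binary32, but fails in binary64 after ordinary layer fusion.

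Our main contributions are the following. They concern linear blocks, such as those between the ReLUs of a network, and they exclude underflow and overflow.

- We give an exact formula for the multiplier of every algebraic program for a fully connected chain (Theorem 1).
- We prove that series and parallel fusion has multiplier at most 3, for all weights and depths (Theorem 2). The factor is attained in IEEE arithmetic (Proposition 1).
- We determine the tradeoff between parallel depth and precision for cancellation-free programs on chains (Theorem 3).
- We compile every linear block to polylogarithmic depth with a multiplier arbitrarily close to 1 (Theorem 4).
- We give a nearly tight verifier for chains that needs neither of the two assumptions above, only an error bound for each matrix product (Theorem 5).

## 2 Related Work

Floating-point attacks on verifiers were given in [2–4]. The verifiers of [1] and the Lipschitz-based certifier of Murray [5] account for rounding in deployment, and both follow the original network layer by layer. Appendix G of [1] already shows that symbolic and numeric evaluation can differ greatly, although there the symbolic evaluation belongs to the verifier.

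A deep linear network is a unit triangular linear system, so the closest mathematical work is in numerical analysis. Demmel [6] described a general tension between parallelism and stability. Higham's first-order analysis of the fan-in algorithm for triangular systems [7] and Mathias's analysis of parallel prefix for tridiagonal minors [8] both exhibit a cubed condition number. These are the precedents for our exponent 3. Theorem 2 holds to all orders in the rounding error and has no conditioning hypothesis. Theorem 3 shows that no fast cancellation-free program avoids the exponent.

Miller [9] proved that componentwise stable polynomial algorithms for matrix multiplication need cubically many multiplications. Theorem 1(a) is in this spirit. Fast multiplication does satisfy normwise bounds [10], and the analysis of recursive triangular inversion in [11] requires a polylogarithmic factor in precision. Theorem 4 combines recursive inversion with fixed-precision iterative refinement [12]. A scaling argument removes the usual hypothesis on the condition number.

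We also use two standard tools: parse trees of monotone circuits [13], and orthogonal decompositions of functions on a product space.

## 3 Background: Linear Blocks, Backward Error, Compilation

**Linear blocks.** A deep linear network is a directed acyclic multigraph without isolated nodes, with a weight $\theta_e$ on each edge. Its sources hold the inputs $x$, and its sinks hold the outputs $y$. Every node other than a source computes the weighted sum of its predecessors. Biases are edges from an input that is set to 1. Let $N$ be the number of nodes plus edges. A *chain* has layers $0,\dots,L$, with exactly one edge between any two neurons of consecutive layers.

A *path* runs from an input to an output. Its monomial $w_\pi$ is the product of its input and its weights. For a real function $c$ on paths, define the vector $y[c]$ by

$$y[c]_o=\sum_{\pi\text{ ending in }o}c(\pi)\,w_\pi .$$

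Thus $y=y[1]$.

**Floating-point.** In the standard model, every operation multiplies its exact result by some $1+\eta$ with $|\eta|\le\mu$. With $p$ significand bits, $\mu=2^{1-p}$ covers all rounding modes.

**Lemma 1** ([14, §3.1]; see also [1, Proposition 1]). *If $n\mu<1$, an inner product of at most $n$ terms, computed along any expression tree, equals $\sum_i a_ib_i(1+\delta_i)$ for some $|\delta_i|\le n\mu/(1-n\mu)$.*

**Certificates.** For $0<\Delta\le1$, let $Y_\Delta(\theta,x)$ be the set of outputs obtained by replacing each $\theta_e$ with $\theta_e(1+\delta_e)$, where $|\delta_e|\le\Delta$. Let $H_\Delta(\theta,x)$ be its convex hull. A *Δ-certificate* is a convex constraint on the outputs that holds throughout $Y_\Delta$, and hence throughout $H_\Delta$. Examples are intervals, symbolic linear bounds and classification margins. A certificate *for $p$ bits* takes Δ from Lemma 1 as in [1], so that $\Delta\ge2^{1-p}$.

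**Compilation.** A *program* $P$ is a sequence of additions, subtractions and multiplications on weights, inputs and real constants that computes $y$ as a polynomial in $(\theta,x)$. Its *depth* is the length of the longest chain of dependent operations. It is *cancellation-free* if it uses neither subtractions nor constants, although the weights may be negative. Associativity, commutativity, distributivity and sharing of subexpressions all preserve this property.

Let $P_\mu(\theta,x)$ be the set of outputs of $P$ in the standard model. The *precision multiplier* $\kappa(P)$ is the infimum of the $d>0$ for which there is a constant $C>0$ such that

$$P_{\Delta^d/C}(\theta,x)\subseteq H_\Delta(\theta,x)\qquad\text{for all real }\theta,x\text{ and all }0<\Delta\le1. \tag{1}$$

If (1) holds, certificates for $p$ bits remain valid when $P$ runs with $dp+O(1)$ bits.

The convex hull cannot be omitted. Take $x=(1,1)^\top$, $W_1=(1,-1)$ and $W_2=(1,1)^\top$. The two outputs never have opposite signs in $Y_\Delta$, but computing $(W_2W_1)x$ can give $(\mu,-\mu)$.

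## 4 Sound Verification after Compilation

**Assumptions.** Linear blocks are compiled separately, ReLUs are evaluated exactly, and no underflow or overflow occurs. The lower bounds in this section refer to the standard model. The proofs are in Appendix A.

### 4.1 Bounding Path Sums

For a nonempty edge set $S$, let $\chi_S(\pi)$ be 1 if $\pi$ contains $S$, and 0 otherwise. Every function on paths has a representation $c=\sum_{S\ne\emptyset}a_S\chi_S$. Let $\deg c$ be the least $k$ such that sets of size at most $k$ suffice. Define

$$\|c\|_\Delta=\min\sum_S|a_S|\,\Delta^{-|S|},$$

where the minimum is over all representations. Since $\chi_S\chi_T=\chi_{S\cup T}$, this norm is submultiplicative, and $\deg(cc')\le\deg c+\deg c'$.

**Lemma 2.** *If $\|c\|_\Delta\le1$, then $y+y[c]\in H_\Delta$.*

Thus a certificate already covers relative errors of size $\Delta^k$ on the paths through any $k$ given edges. This higher-order slack is what allows it to survive compilation.

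### 4.2 The Multiplier of an Arbitrary Program

Expand the computed output as a polynomial in the rounding errors, with multi-indices $\alpha$:

$$\hat y=y+\sum_{\alpha\ne0}\eta^\alpha Q_\alpha(\theta,x).$$

Call $P$ *path-preserving* if every $Q_\alpha$ equals $y[c_\alpha]$ for some function $c_\alpha$.

**Theorem 1.** *Let $P$ be a program for a deep linear network.*

*(a) If $P$ is not path-preserving, then for every $\mu>0$ there are $\theta,x$ with $P_\mu\not\subseteq H_1$. In particular, $\kappa(P)=\infty$.*

*(b) If $P$ is path-preserving, then*

$$\kappa(P)\le\max_{\alpha\ne0}\frac{\deg c_\alpha}{|\alpha|},$$

*with equality if the network is a chain.*

For example, fusing two layers by Strassen's algorithm falls under (a). The rounding error of $(U_{11}+U_{22})(V_{11}+V_{22})$ carries the term $U_{11}V_{22}$ to the output, and no path contains both of these weights.

### 4.3 Layer Fusion

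Suppose that the neurons are grouped into layers joined by *arcs*, which form an acyclic graph. Each arc carries a dense affine map, with zero weights allowed. Each layer sums its incoming arcs. There are two fusion steps.

- A *series step* removes a hidden layer with exactly one incoming and one outgoing arc, and composes the two maps.
- A *parallel step* adds two arcs with the same ends.

A *fused deployment* performs any sequence of these steps in floating-point, and then evaluates the remaining layers. Every entry is computed as an inner product along any expression tree. This includes normalization folding, adapter merging, and every bracketing of a product of affine maps.

**Theorem 2.** *If $\mu\le\Delta^3/(3N^5)$, then every fused deployment returns a point of $H_\Delta(\theta,x)$, for all $\theta$ and $x$. In particular, certificates for $p$ bits remain valid with $3p+5\log_2N$ bits.*

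The multiplier does not grow with the number of fused layers. It also cannot be improved by any cancellation-free program of small depth.

**Theorem 3.** *Let $P$ be a cancellation-free program of depth $D$ for a chain with layers $0,\dots,L$, all of width $n\ge2$. Then $\kappa(P)$ is an integer, and*

$$\kappa(P)<2\ \Rightarrow\ D\ge L,\qquad\qquad \kappa(P)<3\ \Rightarrow\ D\ge\sqrt L .$$

*Conversely, cancellation-free programs achieve multipliers at most 1, 2 and 3 at depths $O(L\log n)$, $O(\sqrt L\log n)$ and $O(\log(2L)\log n)$, respectively.*

### 4.4 Parallel Compilation at Almost No Cost in Precision

The tradeoff changes once a program may subtract in order to correct its own errors.

**Theorem 4.** *For every deep linear network of size $N$ and every integer $m\ge1$, there is an explicit program $P$ with $O(mN^3)$ operations and depth $O(m\log^2N)$ such that*

$$\mu\le\frac{\Delta^{1+1/m}}{216N^5}\quad\Longrightarrow\quad P_\mu(\theta,x)\subseteq H_\Delta(\theta,x)\ \text{ for all }\theta,x.$$

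*In particular, certificates for $p$ bits remain valid with $(1+1/m)p+5\log_2N+8$ bits.*

**The program.** Add a node 0 with an edge of weight $x_i$ to each input $i$, and number the nodes topologically. Let $W_{jk}$ be the total weight of the edges $k\to j$. The outputs are entries of column 0 of $(I-W)^{-1}$.

We invert a diagonal block $J$ of $I-W$ recursively. If $|J|=1$, return 1. Otherwise, split $J$ into consecutive halves $J_1,J_2$, and compute their inverses $\hat X_1,\hat X_2$ in parallel. Starting from $Z=0$, repeat the following $m+7$ times:

$$\hat R\leftarrow W_{21}\hat X_1+W_{22}Z-Z,\qquad Z\leftarrow Z+\hat X_2\hat R. \tag{2}$$

Then return $\begin{pmatrix}\hat X_1&0\\ Z&\hat X_2\end{pmatrix}$.

Each entry in (2) is one inner product, in which parallel edges give separate terms. Any expression trees give the stated accuracy, and balanced trees give the stated depth. The program uses no error-free transformations.

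### 4.5 Putting it together

**Reusing certificates.** Consider a verifier for ReLU networks that relies only on Δ-certificates of its linear blocks. Theorems 2 and 4 hold for every block input, so each such certificate remains true after compilation at the stated precision. Since ReLUs are exact, the verifier remains sound.

**Verifying directly.** If the precision is fixed, we can instead bound the error of the compiled block. Consider $y=M_L\cdots M_1M_0$, where $M_0=x$ ranges over a box and all dimensions are at most $n$. Biases are handled by a constant coordinate. Write $M_{[a,b)}=M_{b-1}\cdots M_a$.

Let $\langle\cdot\rangle$ denote either the entrywise absolute value or the operator ∞-norm. A *γ-evaluation* uses any bracketing, and returns each product of computed operands $U,V$ with an error $E$ satisfying

$$\langle E\rangle\le\gamma\langle U\rangle\langle V\rangle .$$

The entrywise version covers classical multiplication, by Lemma 1. The normwise version covers any algorithm with such a bound, as is typical of fast multiplication [10].

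Set $\lambda=2L\gamma$. For $1\le b\le L+1$, compute

$$D_0(b)=\max_x\langle M_{[0,b)}\rangle,\qquad D_k(b)=\max_{1\le a<b}\langle M_{[a,b)}\rangle D_{k-1}(a),$$

$$B=\max_{1\le k\le L}\lambda^{\lceil k/3\rceil}D_k(L+1). \tag{3}$$

Maxima are entrywise, and an empty maximum is 0. This takes $O(L^2n^3+L^3n^2)$ arithmetic operations, and polynomial time in exact rational arithmetic.

**Theorem 5.** *Let $0<\lambda\le1$. Every γ-evaluation at every input in the box satisfies $\langle\hat y-y\rangle\le B$. Conversely, each entry of $B$ is reached or exceeded by the error of some $(2Ln^3\gamma)$-evaluation at some input in the box.*

A symbolic verifier can therefore replace the block by its exact affine map plus $[-B,B]$, and continue with any sound ReLU relaxation.

The bound can be exponentially smaller than an interval bound. For orthogonal layers, $B\le\lambda n^{3/2}\max\|x\|_2$ whenever $\lambda n^{3/2}\le1$, because absolute row sums are at most $\sqrt n$. Interval propagation through $45^\circ$ rotations instead multiplies the accumulated radius by at least $\sqrt2$ per layer.

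## 5 An Example in IEEE Arithmetic

The factor 3 also occurs in real floating-point arithmetic. Let $\tau=2^{-q}$ and $x=1$, and take

$$W_1=(1,3)^\top,\quad W_2=(3,-1),\quad W_3=(1,\tau,-1,-\tau)^\top,$$
$$W_4=(1,1,1,1),\quad W_5=(3,1)^\top,\quad W_6=(1,-3)/(8\tau).$$

**Proposition 1.** *Let $p\ge8$ and $5\le q\le3p-17$. Let Δ be the bound of Lemma 1 for $p$ bits and fan-in 4. Then $|y|<1/2$ throughout $Y_\Delta$. However, the evaluation*

$$W_6\Big(\big((W_5W_4)(W_3W_2)\big)(W_1x)\Big)$$

*with $q$ bits, rounding to nearest even, and left-to-right summation returns $-1$.*

For $p=24$ and $q=53$, all weights are binary32 numbers. The property $y>-1/2$ holds for every numeric expression tree in binary32 or higher precision, yet the fused binary64 program violates it. This does not contradict [1], whose theorems exclude fusion and whose intervals are too wide to certify this network.

## 6 Conclusions and Limitations

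Convex backward-error certificates survive layer fusion at three times the precision, up to an additive logarithmic term. On chains of width at least two, no cancellation-free program of depth below $\sqrt L$ does better, whereas refinement brings the factor arbitrarily close to 1. Programs that create non-path monomials need a different error model, such as the normwise one in Theorem 5.

As for limitations, we do not cover rewriting across nonlinearities, division, data-dependent branching, underflow or overflow. Equality in Theorem 1 is proved only for chains. The additive terms $5\log_2N$ are not optimized, and the cubic work in Theorem 4 makes that result mainly theoretical. We do not know whether its linear dependence on $m$ is necessary. We report no experiments.

## A Proofs

### A.1 Lemma 2

Fix a nonempty $S$ and a sign $\sigma$. Choose signs $(s_e)_{e\in S}$ uniformly, subject to $\prod s_e=\sigma$. Set $\delta_e=\Delta s_e$ on $S$ and $\delta_e=0$ elsewhere. The product of the signs over any nonempty proper subset of $S$ has mean zero, so

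$$\mathbb E\prod_{e\in\pi}(1+\delta_e)=1+\sigma\Delta^{|S|}\chi_S(\pi).$$

Hence $y\pm\Delta^{|S|}y[\chi_S]\in H_\Delta$. If $\|c\|_\Delta\le1$, then $y+y[c]$ is a convex combination of these points and $y$. □

### A.2 Theorem 1

**(a)** Some $\hat y_o$ contains a monomial in $z=(\theta,x)$ that is not the monomial of a path to $o$, and whose coefficient is a nonzero polynomial in $\eta$. Fix $\eta$ with $\|\eta\|_\infty\le\mu$ at which this coefficient is nonzero.

The exponent vectors of paths are 0/1 vectors, so their convex hull contains no other integer point. Thus some linear functional $\ell$ is larger on the exponent of this monomial than on that of any path to $o$.

Substitute $z_i=a_it^{\ell_i}$, where $a$ is chosen so that the part of $\hat y_o$ of highest $\ell$-degree does not vanish at $a$. As $t\to\infty$, $|\hat y_o|$ eventually exceeds $2^N\sum_{\pi\text{ ending in }o}|w_\pi|$. The latter bounds coordinate $o$ on $H_1$.

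**(b), upper bound.** Let $d$ be the stated maximum. There are constants $A_\alpha$ with $\|c_\alpha\|_\Delta\le A_\alpha\Delta^{-d|\alpha|}$. For $\mu=\Delta^d/C$, we get

$$\Big\|\sum_{\alpha\neq0}\eta^\alpha c_\alpha\Big\|_\Delta\le\sum_{\alpha\neq0} A_\alpha C^{-|\alpha|}.$$

This finite sum is at most 1 for large $C$, and Lemma 2 applies.

**(b), lower bound.** A path of a chain is a tuple $(\pi_0,\dots,\pi_L)$ of neurons. In each layer, choose an orthogonal basis that contains the all-ones vector. The products $b=b_0\otimes\dots\otimes b_L$ form an orthogonal basis of the functions on paths. Let $T(b)$ be the set of layers where $b_v$ is not constant. Let $\operatorname{cov}(T)$ be the least number of pairs $\{v-1,v\}$, $1\le v\le L$, that cover $T$.

For $k\ge1$, we have

$$\{c:\deg c\le k\}=\operatorname{span}\{b:\operatorname{cov}(T(b))\le k\}. \tag{4}$$

Indeed, $\chi_S$ depends only on the layers that $S$ touches. Conversely, a function of $k$ adjacent pairs of layers is a combination of functions $\chi_S$ with one edge from each pair.

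Let $k=\deg c_\alpha\ge1$. By (4), some basis element $b$ has $c_\alpha\cdot b\ne0$ and is orthogonal to every $\chi_S$ with $1\le|S|<k$. Set $x=b_0$, and give every edge into neuron $i$ of layer $v$ the weight $b_v(i)$. Then $w_\pi=b(\pi)$.

Consider the sum of all outputs. On $Y_\Delta$, its deviation from the exact value is

$$\sum_{S\ne\emptyset}\Big(\prod_{e\in S}\delta_e\Big)(\chi_S\cdot b)=O(\Delta^k),$$

and the same bound holds on $H_\Delta$. Under $P$, its deviation is a fixed polynomial in $\eta$ in which $\eta^\alpha$ has a nonzero coefficient. Substitute $\eta=\mu\xi$, and use the equivalence of norms on polynomials of bounded degree. The maximal absolute deviation is then $\Omega(\mu^{|\alpha|})$. Letting $\Delta\to0$ in (1) gives $d|\alpha|\ge k$. □

### A.3 Theorem 2

At every stage, each arc stands for a set of original edges, and these sets are disjoint. A path meets such a set in one contiguous segment or not at all. The segment starts at the tail layer of the arc or with a bias edge, and it ends in the head layer. Both fusion steps preserve these properties.

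Count the evaluation of each remaining layer as one further step. There are at most $N$ steps, and each inner product has at most $N$ terms. By Lemma 1, a step multiplies each term by some $1+\delta$ with $|\delta|\le2N\mu$. Fix an execution. Let $c_s(\pi)$ be the $\delta$ of the term to which $\pi$ contributes in step $s$, or 0 if there is none. Distributing the products gives

$$\hat y=y\Big[\prod_s(1+c_s)\Big].$$

The term to which a path contributes is identified by at most three of its edges:

- In a series step, take the first and last edges of its segment in the first arc, and the last edge of its segment in the second arc. These give the column, the inner index and the row. If the path starts with a bias edge of the second arc, that edge and the last edge of its segment suffice.
- In a parallel step or a layer evaluation, take the first and last edges of its segment.

Every path that contains one of these edge sets contributes to the corresponding term, and no path contains two of them. Hence $c_s$ is a sum of at most $N^3$ functions $\delta_S\chi_S$ with $|S|\le3$, and $\|c_s\|_\Delta\le2N^4\mu\Delta^{-3}$. By submultiplicativity,

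$$\Big\|\prod_s(1+c_s)-1\Big\|_\Delta\le\exp(2N^5\mu\Delta^{-3})-1\le e^{2/3}-1<1 .$$

Lemma 2 gives the inclusion. The bit count follows from $\Delta\ge2^{1-p}$. □

### A.4 Theorem 3

A *parse tree* starts at an output, and keeps one operand of each addition and both operands of each multiplication. Since nothing cancels, parse trees correspond bijectively to paths. No operation occurs twice in a parse tree, as otherwise some output monomial would contain a square.

Let $f_g(\pi)$ be 1 if operation $g$ occurs in the parse tree of $\pi$, and 0 otherwise. Then $\hat y=y[\prod_g(1+\eta_gf_g)]$. By Theorem 1 and subadditivity of the degree,

$$\kappa(P)=\max_g\deg f_g ,$$

which is an integer.

**Boundaries.** Give the input variable position 0, and a weight entering layer $v$ position $v$. Fix the parse tree of a path $\pi$. Each subtree covers a set $A\subseteq\{0,\dots,L\}$ of positions. Let $\partial A$ be the set of layers $v$ such that exactly one of $v,v+1$ is in $A$. Position $L+1$ is never in $A$.

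Replacing a subtree by any other parse tree of the same operation must give a path to the same output. Thus all parse trees of that operation cover $A$ and agree with $\pi$ in the layers $\partial A$.

Let $g$ be a multiplication in the tree whose operands cover $A_1$ and $A_2$, and put $T=\partial A_1\cup\partial A_2$. Then $f_g$ is a product of single-neuron indicators in the layers $T$ and a nonzero function of the other layers. Since $n\ge2$, it has a nonzero inner product with some basis element $b$ with $T(b)\supseteq T$. By (4), $\operatorname{cov}(T)\le\kappa(P)$.

**Multiplier 1.** Here $T\subseteq\{v-1,v\}$ for some $v$. The disjoint nonempty sets $A_1,A_2$ must then be $\{0,\dots,v-1\}$ and $\{v\}$. Every multiplication appends one weight to a prefix, so $D\ge L$.

**Multiplier at most 2.** Here $T\subseteq\{v-1,v,v'-1,v'\}$ for some $v\le v'$. Each of the intervals $[0,v-1]$, $[v+1,v'-1]$ and $[v'+1,L+1]$ lies entirely in $A_1$, in $A_2$, or outside both. The last interval is always outside. If $0\notin A_1\cup A_2$, so is the first, and one operand covers at most two positions.

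By induction, a subtree of depth $h$ that does not contain position 0 covers at most $2h+1$ positions. Follow the branch from the root to position 0. The other operand of its $j$th multiplication has depth at most $D-j$. These operands cover positions $1,\dots,L$, so

$$L\le\sum_{h=0}^{D-1}(2h+1)=D^2 .$$

**Constructions.** Use balanced sums throughout. In numeric evaluation, $f_g$ depends on two adjacent layers, so it has degree 1.

For multiplier 2, split the chain into chunks of at most $\lceil\sqrt L\rceil$ matrices. Multiply out the chunks in parallel, one matrix at a time, and then apply them to $x$ in turn. In the first phase, $f_g$ depends on three layers, two of which are adjacent. In the second phase, it depends on two layers. In both cases, $\deg f_g\le2$.

For multiplier 3, use a balanced bracketing. Every $f_g$ then depends on at most three layers. □

### A.5 Theorem 4

In exact arithmetic, the first pass of (2) finds the correct block, and later passes add zero. Thus the program computes $y$. Its size and depth follow from the recursion.

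Assume that all weights and inputs are nonzero. The general case follows by continuity: for fixed rounding errors, $\hat y$ is continuous in $(\theta,x)$, and so are the finitely many points with $\delta_e=\pm\Delta$ that generate $H_\Delta$.

**Scaling.** The extended graph has at most $N$ nodes and at most $N$ edges. Put $A=I-W$ and $X=A^{-1}$. Form $\bar W$ from the absolute weights, and put $\bar A=I+\bar W$. Define positive numbers by $s_0=1$ and

$$s_j=\frac\Delta N\ \max_{e:\,k\to j}\ \max_{i\le k}\ |\theta_e|\,|X_{ki}|\,s_i . \tag{5}$$

For matrices and their blocks, use the monotone, submultiplicative norm $\|M\|=\max_i\sum_j|M_{ji}|s_i/s_j$. By (5), $\|\bar W|X|\|\le N^2/\Delta$. Since $X=I+WX$,

$$\|\bar A|X|\|\le K:=3N^2/\Delta .$$

For an interval $J$ of nodes, the inverse of $A_{JJ}$ is $X_{JJ}$, and the same bound holds for $\bar A_{JJ}|X_{JJ}|$.

Let $\beta=\Delta^{1/m}/(36N^2)$. By Lemma 1, all inner products in (2) have termwise relative errors at most $2N\mu\le\beta/K$.

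**Residuals.** We prove by induction that $R_J=I-A_{JJ}\hat X_J$ is strictly lower triangular and satisfies

$$\|R_J\|\le13\beta(|J|-1)<1 .$$

This is clear for $|J|=1$. For the induction step, let $R_1,R_2$ be the residuals of the two halves. For the current $Z$, put $R'=W_{21}\hat X_1-A_{22}Z$ and $\rho=\|R'\|$. We have

$$\begin{pmatrix}\hat X_1\\ Z\end{pmatrix}=X_{JJ}\begin{pmatrix}I-R_1\\-R'\end{pmatrix},\qquad \hat X_i=X_{ii}(I-R_i)\quad(i=1,2).$$

These identities give

$$\big\|\bar W_{21}|\hat X_1|+\bar A_{22}|Z|\big\|\le K(2+\rho),\qquad\big\|\bar A_{22}|\hat X_2|\big\|\le2K .$$

Initially, $\rho=\|W_{21}X_{11}(I-R_1)\|\le2K$.

One pass computes $\hat R=R'+F$ and $Z_{\rm new}=Z+\hat X_2\hat R+G$. The preceding bounds and Lemma 1 give

$$\|F\|\le\beta(2+\rho),\qquad\|A_{22}G\|\le\beta(2+\rho)+2\beta\|\hat R\| .$$

The new residual is $R_2\hat R-F-A_{22}G$. Since $\|R_2\|+2\beta\le1$,

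$$\rho_{\rm new}\le(\|R_2\|+5\beta)\rho+6\beta\le\sigma\rho+6\beta,\qquad\sigma:=18N\beta=\frac{\Delta^{1/m}}{2N}\le\frac12 .$$

After $m+7$ passes,

$$\rho\le2K\sigma^{m+7}+12\beta\le\frac{6\Delta^{1/m}}{256N^6}+12\beta\le13\beta .$$

As $R_J=\begin{pmatrix}R_1&0\\R'&R_2\end{pmatrix}$, the induction is complete.

**Conclusion.** For the whole matrix, $\hat X-X=-XR$. The error in column 0 is therefore

$$-\sum_{j\ge1}\frac{R_{j0}}{s_j}\;s_jX_{\cdot j},\qquad\text{where}\quad\sum_{j\ge1}\frac{|R_{j0}|}{s_j}\le1 .$$

Unroll the maximizing choices in (5). They give a set $S$ of $k\ge1$ edges such that the output coordinates of $s_jX_{\cdot j}$ equal $\pm(\Delta/N)^k\,y[\chi_S]$.

At most one edge of $S$ is an added edge $0\to i$. Its indicator is the sum of the indicators of the at most $N$ original edges leaving $i$. Hence $\|(\Delta/N)^k\chi_S\|_\Delta\le N^{1-k}\le1$. The output error is thus $y[c]$ with $\|c\|_\Delta\le1$, and Lemma 2 applies. □

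### A.6 Theorem 5

**Soundness.** A node of the bracketing combines the ranges $[v,b)$ and $[a,v)$. Call $a,v,b$ its *marks*. We claim that the computed value of each range $[a,b)$ in the bracketing is a sum of terms $T_F$, indexed by the sets $F$ of product nodes in its subtree. Here $T_\emptyset=M_{[a,b)}$. If $F\neq\emptyset$ has distinct marks $v_1<\dots<v_r$, then

$$T_F=M_{[v_r,b)}\,Z\,M_{[a,v_1)},\qquad\langle Z\rangle\le\gamma^{|F|}\langle M_{[v_{r-1},v_r)}\rangle\cdots\langle M_{[v_1,v_2)}\rangle .$$

Empty products are identity matrices.

We argue by induction on the bracketing. The product $T_{F'}T_F$ of terms of the two children has the required form, because the exact factors that meet at $v$ merge into one. The new error at node $g$ satisfies

$$\langle E\rangle\le\gamma\sum_{F',F}\langle T_{F'}\rangle\langle T_F\rangle .$$

Split $E$ in proportion to these summands, entry by entry in the entrywise case. The piece indexed by $(F',F)$ has the form required for $F'\cup F\cup\{g\}$. This proves the claim.

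At the root, a nonempty $F$ has $k$ marks in $\{1,\dots,L\}$, where $1\le k\le3|F|$. By (3),

$$\langle T_F\rangle\le\gamma^{|F|}D_k(L+1)\le(\gamma/\lambda)^{|F|}B .$$

There are $L$ product nodes, so

$$\langle\hat y-y\rangle\le\Big(\big(1+\tfrac1{2L}\big)^L-1\Big)B\le B .$$

**Tightness, entrywise case.** Let $B_o=\lambda^jD_k(L+1)_o$ with $j=\lceil k/3\rceil$. Unroll the recursion, keeping the largest of at most $n$ summands at each step. This gives an input, cuts $v_1<\dots<v_k$, and an index $i_v$ at each cut $v$, such that $D_k(L+1)_o\le n^k|w|$, where

$$w=(M_{[v_k,L+1)})_{o,\,i_{v_k}}\cdots(M_{[v_1,v_2)})_{i_{v_2},\,i_{v_1}}(M_{[0,v_1)})_{i_{v_1}} .$$

If necessary, add one or both of the ends $0$ and $L+1$ to obtain exactly $3j$ cuts, with $i_0=1$ and $i_{L+1}=o$. Group the cuts into consecutive triples $(a,v,b)$. The ranges $[a,b)$ are disjoint, so some bracketing contains all the products $M_{[v,b)}M_{[a,v)}$.

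Put $\gamma'=\lambda n^3=2Ln^3\gamma$. In each of these products, add the admissible error

$$\pm\gamma'(M_{[v,b)})_{i_b,i_v}(M_{[a,v)})_{i_v,i_a}$$

to entry $(i_b,i_a)$. Compute all other products exactly. The error in output $o$ is multilinear in the $j$ signs, with top coefficient $\gamma'^jw$. For some choice of signs, its absolute value is therefore at least $\gamma'^j|w|\ge B_o$.

**Tightness, normwise case.** Now $D_k(L+1)$ is a product of segment norms for some cuts and some input. Form the triples as before. In each segment outside the triples, choose an entry of largest magnitude, which is at least $1/n$ times the norm of the segment. In each triple, place the error $\pm\gamma'\langle M_{[v,b)}\rangle\langle M_{[a,v)}\rangle$ in a single entry that links the chosen entries of the neighboring segments. There are at most $j+1\le3j$ such segments. Thus some output has a top coefficient of magnitude at least $\gamma'^jn^{-3j}D_k(L+1)=B$. □

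### A.7 Proposition 1

The network is a composition of the three scalar maps $W_2W_1$, $W_4W_3$ and $W_6W_5$. After perturbation, two paths of length two with weights $a$ and $-a$ have a sum of magnitude at most $|a|\big((1+\Delta)^2-(1-\Delta)^2\big)=4|a|\Delta$. Hence, throughout $Y_\Delta$,

$$|y|\le12\Delta\cdot4(1+\tau)\Delta\cdot\frac{12\Delta}{8\tau}=\frac{72(1+\tau)\Delta^3}{\tau}<2^{16+q-3p}\le\frac12 .$$

Here we used $\Delta\le\frac{32}{31}\,2^{3-p}$ and $\tau\le\frac1{32}$.

In the fused evaluation, $W_5W_4$ and $W_3W_2$ are exact. Each entry of their product is the left-to-right sum of the exactly computed terms $a,\ a\tau,\ -a,\ -a\tau$. In row order, $a=9,-3,3,-1$.

The spacings of floating-point numbers just above 9, 3 and 1 are $16\tau$, $4\tau$ and $2\tau$. So $9+9\tau$ rounds to $9+16\tau$, and $3+3\tau$ rounds to $3+4\tau$. The tie $1+\tau$ rounds to 1. The remaining additions are exact, and the computed matrix is

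$$\tau\begin{pmatrix}7&-1\\1&1\end{pmatrix}.$$

It maps $W_1x=(1,3)^\top$ exactly to $(4\tau,4\tau)^\top$, which $W_6$ maps exactly to $-1$. □
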